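# On the Π₂ᵖ-hardness of approximating the split rank of a rational polytope in the 0,1 hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee proved that it is NP-hard to decide whether a rational polytope in $[0,1]^n$ has split rank 1. We show that this problem is $\Pi_2^p$-complete, as is deciding whether the split rank is at most $k$, for every fixed $k\ge1$. In fact, it is $\Pi_2^p$-hard to distinguish split rank 1 from split rank $\Omega(n/\log n)$, although the rank never exceeds $n$. With $n$ binary variables and one continuous variable, the gap becomes 1 versus $\Omega(n)$, which is optimal up to a constant factor. With bounded general integer variables and one continuous variable, it becomes 1 versus infinity.

**Keywords:** Integer programming; Split closure; Split rank; Polynomial hierarchy; Hardness of approximation

## 1 Introduction

Let $P=\{w\in\mathbb R^n\times\mathbb R^p: Aw\le b\}$ be a rational polyhedron whose first $n$ variables are required to be integer, and let $P_I=\operatorname{conv}(P\cap(\mathbb Z^n\times\mathbb R^p))$. A vector $\pi\in\mathbb Z^n\times\{0\}^p$ and an integer $\pi_0$ define the *split disjunction*
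$$S(\pi,\pi_0)=\{w:\ \pi w\le\pi_0\ \text{ or }\ \pi w\ge\pi_0+1\}.$$
The *split closure* of Cook, Kannan, and Schrijver [11] is
$$P'=\bigcap_{(\pi,\pi_0)}\operatorname{conv}\big(P\cap S(\pi,\pi_0)\big).$$
Put $P^{(0)}=P$ and $P^{(k+1)}=(P^{(k)})'$. The *split rank* of $P$ is the least $k$ with $P^{(k)}=P_I$, and it is infinite if there is no such $k$. When the integer variables lie in $[0,1]$, the rank is at most $n$ [2], and this value is attained [13]. Throughout, polytopes are given by linear inequalities, and all variables are integer unless we say otherwise.

Lee [22] proved that deciding whether $P'=\emptyset$ is NP-complete for polytopes in $[0,1]^n$, and deduced that recognizing split rank 1 is NP-hard. We ask how far the latter result can be improved. Is the problem in NP, so that one could certify that a single round of split cuts gives the integer hull? Can the rank at least be approximated? Unless the polynomial hierarchy collapses, the following theorem rules out both.

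**Theorem 1.1.** *There is a constant $\gamma>0$ for which the following promise problems are $\Pi_2^p$-hard.*

*(i) Given a rational polytope $P\subseteq[0,1]^n$, decide whether its split rank is exactly 1 or at least $\gamma n/\log n$.*

*(ii) Given a rational polytope $P\subseteq[0,1]^{n+1}$ with $n$ integer variables and one continuous variable, decide whether its split rank is exactly 1 or at least $\gamma n$.*

The gap is optimal up to a constant factor in (ii), and up to a factor $O(\log n)$ in (i). We also obtain the exact complexity of the recognition problem.

**Theorem 1.2.** *For every fixed $k\ge1$, it is $\Pi_2^p$-complete to decide whether a rational polytope in $[0,1]^n$ has split rank at most $k$. The same holds for deciding whether the split rank is exactly 1.*

Both theorems are proved in Section 3. Section 4 treats separation and general integer variables.

## 2 Related work

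Recognizing integral polytopes, that is, rank 0, is coNP-complete [24]. Caprara and Letchford [6] proved that separating split cuts is NP-hard, and Mahajan and Ralphs [23] did the same for finding one disjunction that misses a given polytope. Recognizing Chvátal rank 1 is NP-hard [14], also in the hypercube [12]. Lee's theorem [22, Theorem 4.4] is the closest result to ours. Its instances contain no integer point, and for such polytopes split rank 1 can be certified in NP [22, Lemma 3.1]. So they cannot give Theorem 1.1 unless $\mathrm{NP}=\Pi_2^p$.

Dash and Dubey [15] found polytopes in the hypercube with $O(n)$ inequalities and split rank $\Omega(n)$. More recently, Bhardwaj and Narayanan [4] bounded the split rank of a pure integer program by a polynomial in its encoding length. Del Pia [18] showed that 0,1 programming under the promise of Chvátal rank 1 is as hard as certain lattice problems.

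We reduce from the following problem, in which $\Delta$ and $\varepsilon$ are constants.

**Gap ∀∃-3SAT.** Given is a 3-CNF formula whose variables are divided into universal and existential ones, each occurring in at most $\Delta$ clauses. Distinguish between two cases.

- *Yes:* every assignment $u$ to the universal variables extends to an assignment satisfying all clauses.
- *No:* there is a *bad* assignment $u$, meaning that no extension of $u$ satisfies more than a $1-\varepsilon$ fraction of the clauses.

Haviv, Regev, and Ta-Shma [21] proved that this problem is $\Pi_2^p$-hard for some $\Delta$ and some $\varepsilon\in(0,1)$.

The integer hull of our polytope needs one extra inequality for each $u$. A satisfying extension of $u$ gives a disjunction that derives this inequality. For a bad $u$, we show that the violation of the inequality decreases only geometrically over many rounds.

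Several ingredients come from earlier work.

- Geometric decay above a face that does not fit in a split is the mechanism of the infinite-rank example in [11]. It was developed in [3, 17], and for pure integer programs in [8, 9].
- Sebő [25] used the width of lattice simplices to encode an NP-hard problem.
- Passing to a smaller face in each round, with an expander limiting the loss, is standard in rank lower bounds [5, 15].
- The gluing step in Claim 4 is a known composition principle (see [10]).

The difficulty in the hypercube is that every face fits between the hyperplanes $w_j=0$ and $w_j=1$. We handle this with a binary encoding in which any split of this kind can be neutralized by discarding one pair of small blocks of variables.

## 3 Reduction from Gap ∀∃-3SAT

The theorems follow from two lemmas.

**Lemma 3.1.** *For fixed $k$, deciding whether a rational polytope $P\subseteq[0,1]^n$ satisfies $P^{(k)}=P_I$ is in $\Pi_2^p$.*

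*Proof.* Let $P=\{w:Aw\le b\}$ with $A,b$ integral. We use a known description of the split closure ([1, 16]; see [7, Section 5.1]). It consists of the points of $P$ that satisfy
$$\frac{\mu^+(b-Aw)}{f}+\frac{\mu^-(b-Aw)}{1-f}\ge1$$
for all $\mu$ such that $\mu A$ is integral, $f=\mu b-\lfloor\mu b\rfloor>0$, and the rows of $A$ in the support of $\mu$ are linearly independent. Here $\mu^+$ and $\mu^-$ are the positive and negative parts of $\mu$.

Moving $\mu_i$ toward zero by an integer, without crossing zero, preserves these conditions and can only strengthen the inequality on $P$. So we may assume $|\mu_i|<1$ for all $i$. Then $\|\mu A\|_\infty\le n\max|A_{ij}|$, and $\mu$ is determined by its support and by $\mu A$. Hence $\mu$ and the inequality have size polynomial in $n$ and the largest size of a row.

Iterating, $P^{(k)}$ is described by finitely many inequalities of polynomial size. Each has a derivation tree of depth at most $k$ and branching at most $n$, which proves its validity and can be checked in polynomial time. In particular, the vertices of $P^{(k)}$ have size at most some polynomial $L$.

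Thus $P^{(k)}=P_I$ if and only if every rational point of size at most $L$ either violates an inequality with such a derivation, or is a convex combination of at most $n+1$ integer points of $P$. This is a $\Pi_2^p$ condition. □

**Lemma 3.2.** *There is a constant $\beta>0$ with the following property. From a Gap ∀∃-3SAT instance with a sufficiently large number $m$ of clauses, one can construct in polynomial time a polytope $P$ in either of two versions:*

- *pure: $P\subseteq[0,1]^n$, with $m\le n=O(m\log m)$;*
- *mixed: $P\subseteq[0,1]^{n+1}$, with one continuous variable and $m\le n=O(m)$.*

*In both versions:*

*(a) for a yes-instance, $P$ has split rank exactly 1;*

*(b) for a no-instance, $P$ has split rank greater than $\beta m$.*

*Proof.* Give each clause a new, private universal variable, which does not affect its truth. The *scope* of a clause consists of this variable and the variables occurring in the clause.

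Construct a bounded-degree multigraph $G$ on the clauses in which every set $Y$ of at most $m/2$ vertices has at least $|Y|$ outgoing edges. Such expanders can be built in polynomial time for every $m$ (see [19]). Enlarging $\Delta$, we assume that it also bounds the degree of $G$. Put $\beta=\varepsilon/(4\Delta(\Delta+1))\le 1/8$.

**The base polytope.** We first work in $\mathbb R^d$, where $d=O(m)$, with the following coordinates:

- a single coordinate $g$;
- for each clause $C$, coordinates $\rho_{C,1},\rho_{C,2},\rho_{C,3}$, and a coordinate $\lambda_{C,\alpha}$ for each of the at most 16 assignments $\alpha$ to its scope that satisfy it;
- for each variable $j$, coordinates $\lambda_{j,0},\lambda_{j,1}$;
- for each universal variable $i$, further coordinates $x_{i,0},x_{i,1},y_{i,1},y_{i,2},y_{i,3}$.

We regard coordinates as linear forms. We write $e(a)$ for the unit vector of a coordinate $a$, and $c[a]$ for its coefficient in a linear form $c$. Let $\rho_t=\sum_C\rho_{C,t}$, and let $\lambda$ be the sum of all $\lambda$-coordinates. Let $B\subseteq[0,1]^d$ be the set of nonnegative points satisfying
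$$g+\rho_1+\rho_2+\rho_3+\lambda\le1,\qquad x_{i,b}\le y_{i,t},\qquad \sum_i y_{i,t}\le g+\rho_t \tag{1}$$
for all $i,b,t$. For an assignment $u$ to the universal variables, let $h_u=\sum_i x_{i,u_i}-g$. By (1),
$$h_u\le\min\{\rho_1,\rho_2,\rho_3\}\quad\text{on }B. \tag{2}$$
Let $R=\{s\in B: h_u(s)\le0\text{ for all }u\}$.

**Claim 1.** *Every point of $B$ at which some $\rho_t$ vanishes lies in $R$, and $R=\operatorname{conv}(B\cap\{0,1\}^d)$.*

*Proof of Claim.* The first statement follows from (2), and it gives $B\cap\{0,1\}^d\subseteq R$.

Let $B_0$ be the face $x=0$ of $B$. Its points are obtained by choosing the $g$-, $\rho$- and $\lambda$-coordinates in a standard simplex and setting $(y_{i,t})_i=(g+\rho_t)\hat y_t$, with $\hat y_1,\hat y_2,\hat y_3$ in standard simplices. The point is affine in each of these four choices separately. Hence $B_0$ is a 0,1 polytope.

Now let $s\in R$ and $\nu_i=\max\{x_{i,0},x_{i,1}\}$, so that $\sum_i\nu_i\le g$. For $\nu_i>0$, define a point $s^i$ with $g=y_{i,1}=y_{i,2}=y_{i,3}=1$, with $x_{i,0},x_{i,1}$ equal to their values at $s$ divided by $\nu_i$, and with all other coordinates zero. It lies in a square whose vertices are 0,1 points of $B$. By (1),
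$$s-\sum_i\nu_is^i\in\Big(1-\sum_i\nu_i\Big)B_0 .$$
So $s$ is a convex combination of 0,1 points of $B$. ◇

**The lattice.** Consider the following equations on a linear form $c$:

- (E1) $c[\rho_{C,1}]=c[\rho_{C',1}]$ for distinct adjacent clauses $C,C'$ of $G$;
- (E2) $c[\rho_{C,1}]=\sum_\alpha c[\lambda_{C,\alpha}]$ for each $C$;
- (E3) $c[\lambda_{j,b}]=\sum_{\alpha:\alpha_j=b}c[\lambda_{C,\alpha}]$ for each $C$, each $j$ in its scope, and $b\in\{0,1\}$;
- (E4) $c[\lambda_{i,b}]=c[\lambda_{i,1-b}]+c[x_{i,b}]$ for each universal $i$ and $b\in\{0,1\}$;
- (E5) $c[a]=0$ for each coordinate $a$ of the form $\rho_{C,2}$, $\rho_{C,3}$ or $y_{i,t}$.

Each has the shape $c[a_0]=\sum_{a\in J}c[a]$ with $a_0\notin J$ and $|J|\le16$. Each coordinate occurs in a bounded number of equations.

Give the equations (E5) the color 2. Color the others greedily with a bounded number of primes, each at least 19 and of bounded size, so that equations of the same color share no coordinate. Let $N=O(1)$ be the product of the colors. Let $\Lambda$ be the group of integral forms $c$ with $c[g]=0$ that satisfy each equation modulo its color.

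We define a list $\mathcal F$ of $O(m)$ *local forms* $f$, each with a *modulus* $M_f\ge2$. A form may be listed more than once.

- Every coordinate other than $g$ is listed with modulus $N$.
- For every color $p$, we list with modulus $N/p$ the forms $a_0+a$, $a\in J$, of each equation of color $p$. We also list with modulus $N/p$ every coordinate other than $g$ that occurs in no equation of color $p$.

**Claim 2.** *Every local form $f$ takes values in $\{0,1\}$ on the vertices of $R$, and $M_ff\in\Lambda$. Every integral solution of (E1)–(E5) with $c[g]=0$ is an integer combination of the forms $M_ff$.*

*Proof of Claim.* At a vertex of $R$, at most one of the $g$-, $\rho$- and $\lambda$-coordinates equals 1, and $x_{i,b}=1$ forces $g=1$. This proves the first statement.

A form listed for color $p$ satisfies all equations of color $p$ exactly, and $N/p$ is divisible by all other colors. So $M_ff\in\Lambda$ for these forms, and the same is clear for modulus $N$.

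An integral solution $c$ is an integer combination of the forms listed for any one color $p$. Hence $(N/p)c$ is an integer combination of the $M_ff$. The numbers $N/p$ have greatest common divisor 1, so $c$ is such a combination too. ◇

**The binary encoding.** Its building block is obtained from an addition chain.

**Claim 3.** *For every integer $M\ge2$ one can construct, in time polynomial in $\log M$, a full-dimensional 0,1 simplex $T_M$ of dimension $O(\log M)$ with the origin as a vertex and with the following property. If $\sigma$ is the linear form equal to 1 at all nonzero vertices, then $\kappa\sigma$ has integer coefficients if and only if $\kappa\in M\mathbb Z$.*

*Proof of Claim.* Let $\ell=\lfloor\log_2M\rfloor$ and $n_j=\lfloor M/2^{\ell-j}\rfloor$. Use $3\ell+4$ coordinates, named $o$ and $p_j,p'_j,r_j$ for $0\le j\le\ell$. The nonzero vertices are the incidence vectors of the following $3\ell+4$ sets:

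- $\{p_j,r_j\}$ and $\{p'_j,r_j\}$ for $0\le j\le\ell$;
- $\{r_j,p_{j-1},p'_{j-1}\}$, with $o$ added if $n_j$ is odd, for $1\le j\le\ell$;
- $\{r_0,o\}$ and $\{p_\ell\}$.

Suppose a linear form has value $\tau$ at all these vectors and coefficient $\xi$ on $o$. By induction on $j$, it has coefficient $n_j\xi$ on $p_j$ and $p'_j$, and coefficient $\tau-n_j\xi$ on $r_j$. The set $\{p_\ell\}$ gives $M\xi=\tau$. Taking $\tau=0$ shows that the vectors are linearly independent. Taking $\tau=1$ shows that the coefficients of $\sigma$ lie in $\frac1M\mathbb Z$ and that one of them is $1/M$. ◇

A *block* of modulus $M$ is a vector of integer variables constrained to lie in $T_M$. A *pair* consists of a positive block $w^+$ and a negative block $w^-$ of the same modulus. Its *value* is $\sigma(w^+)-\sigma(w^-)$.

To each $f\in\mathcal F$ attach one pair of modulus $M_f$, and let $\varphi_f$ be its value. The two versions differ only in the treatment of $g$.

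- In the pure version, let $q_1,\dots,q_m$ be the $m$ smallest primes greater than $m$, which are $O(m\log m)$. Attach to $g$ one pair of modulus $Nq_l$ for each $l$. Let $\varphi_g$ be the sum of their values.
- In the mixed version, $\varphi_g$ is the continuous variable.

Let $w$ be the vector of all variables. Define $s(w)\in\mathbb R^d$ as follows. Its $g$-coordinate is $\varphi_g$, and any other coordinate $a$ is $\varphi_f$ for the entry $f=a$ of modulus $N$. Let $W$ be the set of $w$ whose blocks lie in their simplices and which satisfy $\varphi_f(w)=f(s(w))$ for all $f\in\mathcal F$. Finally, let
$$P=\{w\in W: s(w)\in B\},\qquad Q=\{w\in W:s(w)\in R\}.$$
Then $P$ lies in the hypercube, and its linear description is computable in polynomial time. The number $n$ of integer variables satisfies $n\ge d\ge m$ and the stated upper bounds.

**Claim 4.** *$Q$ is a 0,1 polytope, and $P_I=Q$.*

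*Proof of Claim.* If the integer variables of $w\in P$ are integral, then every block is a vertex of its simplex. So every $\rho_t$ is an integer at $s(w)$, one of them vanishes, and $w\in Q$ by Claim 1. It remains to show that $Q$ is a 0,1 polytope.

Let $Y,Z_1,\dots,Z_r$ be 0,1 polytopes. Let $f_j$ and $\phi_j$ be linear forms with values in $\{0,1\}$ on the vertices of $Y$ and $Z_j$, respectively. We show that
$$\{(s,w^1,\dots,w^r)\in Y\times Z_1\times\dots\times Z_r:\ \phi_j(w^j)=f_j(s)\text{ for all }j\} \tag{3}$$
is a 0,1 polytope. Given a point of this set, write $s=\sum_v\mu_vv$ as a convex combination of vertices with $\mu_v>0$. Also write $w^j=(1-f_j(s))w^{j,0}+f_j(s)w^{j,1}$, where $w^{j,b}$ lies in the face $\phi_j=b$ of $Z_j$ and a term of weight zero is omitted. The given point equals
$$\sum_v\mu_v\big(v,w^{1,f_1(v)},\dots,w^{r,f_r(v)}\big).$$
Each point in this sum lies in a product of faces that is contained in (3), which proves the assertion.

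Apply this first to the blocks attached to one $f\in\mathcal F$, or to $g$. Take their simplices as the $Z_j$, with $\phi_j=\sigma$. Take for $Y$ the set of vectors of $\sigma$-values in a unit cube whose signed sum lies in $[0,1]$, with the coordinates as the $f_j$. This $Y$ is a 0,1 polytope by total unimodularity. So these blocks, subject to $0\le\varphi_f\le1$, form a 0,1 polytope.

Now apply (3) to the polytopes just obtained, with $Y=R$, using Claims 1 and 2. The result is a 0,1 polytope, and $Q$ is a coordinate projection of it. ◇

**Claim 5.** *For a yes-instance, $P'=Q$.*

*Proof of Claim.* Fix $u$, and let $z$ be a satisfying assignment that extends it. The form
$$c=\rho_1+\sum_C\lambda_{C,z|_C}+\sum_j\lambda_{j,z_j}+\sum_i(x_{i,u_i}-x_{i,1-u_i})$$
solves (E1)–(E5). Its last sum equals $h_u-h_{\bar u}$, where $\bar u$ is the complement of $u$. By (1) and (2), the following hold on $B$:
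$$c\ge\rho_1+h_u-h_{\bar u}\ge h_u,\qquad c\le\rho_1+\lambda+g+h_u\le1-\rho_2-\rho_3+h_u\le1-h_u. \tag{4}$$
Thus $h_u\le0$ whenever $c\le0$ or $c\ge1$.

By Claim 2, $c=\sum_f\kappa_ff$ with $\kappa_f\in M_f\mathbb Z$. By Claim 3, $\pi=\sum_f\kappa_f\varphi_f$ is an integral form in the integer variables, and $\pi w=c(s(w))$ on $W$. So $h_u(s(w))\le0$ holds on $P\cap S(\pi,0)$. As $u$ was arbitrary, $P'\subseteq Q=P_I$. ◇

**Points that survive.** From now on fix $u$, bad in the case of a no-instance, and write $h=h_u$. We abbreviate $h(s(w))$ to $h(w)$.

Let $K$ be a nonempty set of clauses. Call a variable *alive* if it lies in the scope of a clause of $K$. Call a coordinate *alive* if it is $g$, or belongs to a clause of $K$, or belongs to an alive variable. Let $E_K\subseteq\mathbb R^d$ be the subspace where all other coordinates vanish. Choose $C_0\in K$, and let $V_K$ consist of

- the origin, and $e(a)$ for each alive $\rho$- or $\lambda$-coordinate $a$;
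- $e(\rho_{C_0,t})+e(y_{i,t})$ for each alive universal $i$ and each $t$;
- $v_i=e(g)+\sum_te(y_{i,t})+e(x_{i,u_i})$ and $v_i+e(x_{i,1-u_i})$ for each alive universal $i$.

These are $\dim E_K$ affinely independent 0,1 points of $R\cap E_K$ with $h=0$. Hence they span the hyperplane $h=0$ of $E_K$. Put
$$s_K(\eta)=\frac1{2|V_K|}\sum_{v\in V_K}v-\eta\, e(g).$$
By a *slack* we mean the slack function of a defining inequality of $R$, including the nonnegativity constraints. Every slack is at most 1 on $B$.

**Claim 6.** *Let $0\le\eta\le1/(4d)$. Every slack $\psi$ satisfies $\psi=0$ on $E_K$, or $\psi=-h$ on $E_K$, or $\psi(s_K(\eta))\ge1/(4d)$. Moreover, $s_K(\eta)\in B$ and $h(s_K(\eta))=\eta$, and $g$ and all local forms take values in $[0,\frac12]$ at $s_K(\eta)$.*

*Proof of Claim.* A slack is a nonnegative integer on $V_K$, and its $g$-coefficient is $0$ or $\pm1$. If it does not vanish on $V_K$, its value at $s_K(\eta)$ is therefore at least $1/(2d)-\eta\ge 1/(4d)$.

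If $\psi$ vanishes on $V_K$, then it is a multiple of $h$ on $E_K$. Evaluating at $e(g)\in R$ shows that $\psi=0$ or $\psi=-h$ there. The second case cannot occur for an inequality of $B$. Indeed, no such inequality involves both $g$ and an $x$-coordinate, whereas $h$ does on $E_K$, because the private variable of $C_0$ is alive. Hence $s_K(\eta)\in B$.

The remaining statements follow from the definition of $s_K(\eta)$ and Claim 2. ◇

Let $D$ be a set of at most $\beta m$ pairs, which we think of as discarded. For each coordinate of each local form whose pair is in $D$, mark the clause to which the coordinate belongs, or all clauses whose scope contains the variable to which it belongs. The set $X$ of marked clauses has size at most $2\Delta|D|$.

A component of $G-X$ with at most $m/2$ vertices sends at least as many edges to $X$ as it has vertices. So $X$ and all such components together cover at most $(\Delta+1)|X|\le\varepsilon m/2$ vertices. The remaining vertices form the unique component $K(D)$ with more than $m/2$ vertices. We record three properties:

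- $K(D)$ is connected in $G$, and $|K(D)|>(1-\varepsilon)m$;
- if $D\subseteq D'$ and $|D'|\le\beta m$, then $K(D')\subseteq K(D)$;
- a local form whose pair is in $D$ vanishes on $E_{K(D)}$.

Let $W_D$ be the set of $w\in W$ such that all blocks in $D$ are zero and $s(w)\in E_{K(D)}$. This set can only shrink as $D$ grows.

For $0\le\eta\le1/(4d)$, we lift $s=s_{K(D)}(\eta)$ to a point $w_D(\eta)$. Blocks in $D$ are set to zero. If a local form $f$, or $f=g$, has $r\ge1$ pairs outside $D$, then each of their blocks $w^\pm$ is set to $\frac12(1\pm f(s)/r)$ times the average of the nonzero vertices of its simplex. In the mixed version, $\varphi_g=g(s)$.

By Claim 6, $w_D(\eta)\in P\cap W_D$ and $s(w_D(\eta))=s$. All barycentric coordinates of its blocks outside $D$ are at least $1/(4n)$. Since $h(w_\emptyset(\eta))=\eta$, we have $P\neq Q$. Together with Claim 5, this proves (a).

For (b), we assume that $u$ is bad and examine the splits that are too wide to be handled by geometric decay.

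**Claim 7.** *Let $K$ be connected in $G$ with $|K|>(1-\varepsilon)m$. If $c\in\Lambda$ takes values in $\{0,1\}$ on $V_K$, then $c=0$ on $E_K$.*

*Proof of Claim.* We consider only alive coordinates. The $\rho$- and $\lambda$-coefficients of $c$ lie in $\{0,1\}$, and the $y$-coefficients lie in $\{0,\pm1\}$. So (E5), which holds modulo 2, holds exactly. The last two points listed in $V_K$ now give $c[x_{i,u_i}]\in\{0,1\}$ and $c[x_{i,1-u_i}]\in\{0,\pm1\}$. Every other equation has at most 17 terms and color at least 19. It therefore holds exactly if all its coordinates are alive.

By (E1), $c[\rho_{C,1}]$ has the same value for all $C\in K$. If this value is 0, then (E2), (E3) and (E4) show in turn that all alive coefficients vanish.

Suppose the value is 1. Then (E2) selects one satisfying assignment for each $C\in K$. By (E3), these are restrictions of one assignment $z$ to the alive variables, with $c[\lambda_{j,z_j}]=1$ and $c[\lambda_{j,1-z_j}]=0$. For an alive universal $i$, (E4) gives
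$$c[\lambda_{i,u_i}]-c[\lambda_{i,1-u_i}]=c[x_{i,u_i}]\ge0,$$
so $z_i=u_i$. Thus $u$ has an extension satisfying every clause of $K$, which is impossible because $u$ is bad. ◇

Let $Z_D$ be the set of 0,1 points $w\in Q\cap W_D$ with $h(w)=0$. It contains the origin.

**Claim 8.** *Let $|D|+1\le\beta m$. Let $\pi$ be an integral form in the integer variables that takes values in $\{0,1\}$ on $Z_D$. Then there are a set $D'\supseteq D$ with $|D'|\le|D|+1$ and a number $\kappa$ such that $\pi=-\kappa h$ on $W_{D'}$, where $\kappa=0$ or $|\kappa|\ge m^{m/2}$.*

*Proof of Claim.* Call a block outside $D$ *active* if the part of $\pi$ on that block is not constant on the nonzero vertices of its simplex. Suppose two blocks are active. Put all blocks of their pairs at nonzero vertices, and set all other variables to zero. Every such point has $s(w)=0$ and lies in $Z_D$. Varying the two active blocks independently changes $\pi$ by at least 2, a contradiction. So at most one block is active. Add its pair, if there is one, to $D$ to obtain $D'$.

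On each block outside $D'$, the form $\pi$ is a multiple of $\sigma$. By Claim 3, the multiplier is divisible by the modulus of the block.

Take a positive and a negative block outside $D'$ that are attached to the same local form $f$, or both to $g$. Putting just these two at nonzero vertices gives a point of $Z_D$, so their multipliers sum to 0 or 1. The sum is divisible by $M_f\ge2$, or by $N$ in the case of $g$, so it is 0. It follows that
$$\pi w=\kappa\,\varphi_g(w)+c(s(w))\quad\text{on }W_{D'},$$
where $c$ is an integer combination of the forms $M_ff$ and hence lies in $\Lambda$. In the mixed version $\kappa=0$. In the pure version, $\kappa$ is divisible by $Nq_l$ for at least $m/2$ indices $l$, so $\kappa=0$ or $|\kappa|\ge m^{m/2}$.

Since $N$ divides $\kappa$, the form $c'=c+\kappa\sum_ix_{i,u_i}$ lies in $\Lambda$, and $\pi w=c'(s(w))-\kappa h(w)$ on $W_{D'}$.

Every $v\in V_{K(D')}$ equals $s(w)$ for some $w\in Z_{D'}\subseteq Z_D$. To see this, put one positive block outside $D'$ at a nonzero vertex for each $f\in\mathcal F\cup\{g\}$ with $f(v)=1$, and set all other blocks to zero. In the mixed version, $g$ is handled by setting $\varphi_g=g(v)$. The required blocks exist because local forms with a discarded pair vanish at $v$.

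So $c'$ takes values in $\{0,1\}$ on $V_{K(D')}$. By Claim 7 it vanishes on $E_{K(D')}$, as required. ◇

Put $\eta_k=(8n)^{-k-1}$. As $m$ is large, we may assume $8n\le m^2$.

**Claim 9.** *If $|D|+k\le\beta m$, then $w_D(\eta_k)\in P^{(k)}$.*

*Proof of Claim.* We use induction on $k$. The case $k=0$ was shown above. Let $|D|+k+1\le\beta m$, and fix a disjunction $S=S(\pi,\pi_0)$. We first find a point
$$\hat w\in P^{(k)}\cap W_D\cap S\quad\text{with}\quad h(\hat w)\ge\eta_k/2. \tag{5}$$

*Case 1: some $v\in Z_D$ has $\pi v\notin\{\pi_0,\pi_0+1\}$.* If $w_D(\eta_k)\in S$, take it as $\hat w$. Otherwise $\pi_0<\pi w_D(\eta_k)<\pi_0+1$, while $\pi v\le\pi_0-1$ or $\pi v\ge\pi_0+2$. The midpoint of $v$ and $w_D(\eta_k)$ then satisfies (5).

*Case 2: $\pi$ takes values in $\{\pi_0,\pi_0+1\}$ on $Z_D$.* Since $0\in Z_D$ and $S=S(-\pi,-\pi_0-1)$, we may assume $\pi_0=0$. Take $D'$ and $\kappa$ from Claim 8, and let $\hat w=w_{D'}(\eta_k)$. By induction, $\hat w\in P^{(k)}$. We have $\pi\hat w=-\kappa\eta_k$ and $\eta_k\ge m^{-2\beta m}\ge m^{-m/2}$. So $\pi\hat w$ is zero or has absolute value at least 1, and (5) holds.

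Now let $\theta=1/(4n)$, and define $w'$ by
$$w_D(\eta_{k+1})=\theta\hat w+(1-\theta)w'.$$
We check that $w'\in Q$.

- It satisfies the linear equations defining $W_D$, because the other two points do.
- We have $h(w')\le0$, because $\eta_{k+1}=\theta\eta_k/2\le\theta h(\hat w)$.
- Consider a barycentric coordinate of a block outside $D$, or a slack of the third kind in Claim 6. It is at least $\theta$ at $w_D(\eta_{k+1})$ and at most 1 at $\hat w$. Hence it is nonnegative at $w'$.

Since $Q=P_I\subseteq\operatorname{conv}(P^{(k)}\cap S)$, we get $w_D(\eta_{k+1})\in\operatorname{conv}(P^{(k)}\cap S)$. This holds for every $S$, which completes the induction. ◇

Take $D=\emptyset$ and $k=\lfloor\beta m\rfloor$. Then $P^{(k)}$ contains a point with $h>0$, so $P^{(k)}\ne P_I$. This proves (b). □

*Proof of Theorems 1.1 and 1.2.* Taking disjoint copies of a formula preserves both cases of Gap ∀∃-3SAT, so $m$ may be assumed larger than any given constant. Theorem 1.1 follows from Lemma 3.2, because $m=\Omega(n/\log n)$ in the pure version and $m=\Omega(n)$ in the mixed version.

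Choosing $m$ with $\beta m\ge k$ gives the hardness in Theorem 1.2, and Lemma 3.1 gives membership. For rank exactly 1 we add the condition $P\ne P_I$, which is certified by a fractional vertex. □

## 4 Implications

Lee [22, Proposition 4.5] observed that integer programming over polytopes of split rank 1 lies in NP ∩ coNP. By Theorem 1.2, the promise in that statement has no polynomial-size certificates that can be checked in polynomial time, unless the polynomial hierarchy collapses to NP.

This is not because optimization over our instances is hard. One can separate over $P_I=Q$ in polynomial time, for yes-instances and no-instances alike, by choosing each $u_i$ to maximize $x_{i,u_i}$.

The reduction also gives a gap version of Lee's separation result [22, Theorem 4.1].

**Theorem 4.1 (Separation).** *There is a constant $\gamma>0$ for which the following is NP-hard. Given a rational polytope $P\subseteq[0,1]^n$ and a rational point $\bar w\in P$, distinguish the case that $P'=P_I$ and $\bar w\notin P'$ from the case that $\bar w\in P^{(k)}$ for all $k\le\gamma n/\log n$.*

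*Proof.* Without universal variables, Gap ∀∃-3SAT is the gap version of 3SAT with bounded occurrences, which is NP-hard for suitable $\Delta$ and $\varepsilon$ [20]. Apply the pure construction to such a formula, and fix any assignment $u$ to the private variables. For a no-instance, $u$ is bad. The point $\bar w=w_\emptyset(\eta_{\lfloor\beta m\rfloor})$ has polynomial size, and Claims 5 and 9 give the two cases. □

If the integer variables need not be binary, the gap becomes infinite.

**Theorem 4.2 (General integer variables).** *It is $\Pi_2^p$-hard to distinguish split rank exactly 1 from infinite split rank for rational polytopes with one continuous variable, even when all variables are bounded by an absolute constant.*

*Proof.* Let $P$ be the image of $B$ under the injective linear map
$$s\mapsto\big((M_ff(s))_{f\in\mathcal F},\,2\rho_2,\,2\rho_3,\,g\big),$$
where only $g$ is continuous. All variables lie in $[0,2N]$. We identify $P$ with $B$.

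If $2\rho_2$ and $2\rho_3$ are both positive integers, then $\rho_1=0$. Hence $P_I=R$ by Claim 1, and $P\ne R$ by Claim 6. By Claim 2 and the choice of the color 2, every split direction is a form in $\Lambda$. Also by Claim 2, the form $c$ in (4) is a split direction. So a yes-instance gives rank exactly 1.

For a no-instance, fix a bad $u$, let $K$ be the set of all clauses, and put $\eta_k=(8d)^{-k-1}$. We show by induction that $s_K(\eta_k)\in P^{(k)}$ for all $k$, the case $k=0$ being Claim 6.

Fix $S=S(\pi,\pi_0)$. If $\pi$ takes values in $\{\pi_0,\pi_0+1\}$ on $V_K$, then Claim 7, applied to $\pi$ or $-\pi$, gives $\pi=0$, and $S$ is the whole space. Otherwise, the argument of Case 1 in Claim 9 gives $\hat s\in P^{(k)}\cap S$ with $h(\hat s)\ge\eta_k/2$. For $\theta=1/(4d)$, Claim 6 shows that
$$\frac{s_K(\eta_{k+1})-\theta\hat s}{1-\theta}\in R.$$
In both cases $s_K(\eta_{k+1})\in\operatorname{conv}(P^{(k)}\cap S)$. Thus every $P^{(k)}$ contains a point with $h>0$. □

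We do not know whether the factor $\log n$ in Theorem 1.1(i) can be removed. In our construction it is lost only in the $m$ pairs that imitate the continuous variable $g$, each of which uses $O(\log m)$ binary variables.
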